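# Payoff-Based Dynamics for Network Games of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for payoff-based learning usually fix the game and then let the exploration rate tend to zero. We ask what can be achieved when the parameters are fixed first and the number of players is arbitrary. We consider games on undirected networks, with boundedly many actions per player and utilities in $[0,1]$. Players see only their own actions and payoffs, and they work in synchronized phases. We introduce *veto dynamics*. For exact, generic payoffs on any network, their long-run distribution is exactly the Gibbs distribution of total welfare, so one choice of parameters gives nearly optimal welfare per player at every size. When degrees are bounded, a variant gives small average regret and nearly the welfare of the best Nash equilibrium. We then allow noise of bounded variance, assuming bounded degrees and a lower bound on the mutual influence of neighbors. On every hyperfinite class of networks, such as the planar networks, the same goals are reached in expectation in a time independent of the number of players. On every other class of bounded degree, there are weakly acyclic games in which no such time bound is possible, even if neighbors can communicate.

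**Key words.** game theory, cooperative control, learning in games, hyperfinite graphs

**AMS subject classifications.** 91A26, 91A43, 68W15, 60K35

## 1. Introduction.

The appeal of distributed control is that a rule designed for one agent can be installed in a system of any size. Two things can spoil this. The rule may have to be retuned as the system grows, and the time it needs may grow with the system. Both difficulties are acute when agents observe only their own rewards. A transmitter choosing a channel, for example, can measure its throughput, but it may not know whom it disturbs or how many transmitters there are.

Marden, Young, Arslan, and Shamma [17] showed that simple rules of this "payoff-based" kind lead to a pure Nash equilibrium in every weakly acyclic game, even with noisy measurements. They left two matters for future work: the speed of convergence and the benefit of communication. Other payoff-based rules reach mixed equilibria [8], pure equilibria of interdependent games [21], efficient equilibria [19], and welfare maximizers [18]. In these results the parameters depend on the game, or at least on its size.

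This dependence is not an artifact of the proofs. Section 5 gives weakly acyclic games on rings in which the simple experimentation dynamics of [17], at any fixed exploration rate $\epsilon\le 1/2$, keep the expected average regret at least $1/4$ in the long run once the ring is large.

In this paper we fix the rule first and let the system be arbitrarily large. Performance is measured per player and in expectation. Utilities lie in $[0,1]$, action sets are bounded, and players share a clock. We prove the following.

- With exact, generic payoffs on **any network**, a simple rule has long-run distribution proportional to $\exp(\beta\sum_iU_i)$ (Theorem 3.1). With $k$ actions per player, the welfare loss per player is at most $(\log k)/\beta$.
- With exact, generic payoffs on **any network of bounded degree**, fixed parameters give, in the long run, small average regret and nearly the welfare of the best equilibrium (Theorem 3.2).
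- With noisy payoffs, bounded degree, and mutual influence bounded below, these goals are reached from any initial state in **a time independent of the number of players**, provided the networks are hyperfinite (Theorem 3.3). This means that they can be cut into bounded pieces by deleting few edges.
- **Hyperfiniteness is necessary** for such a time bound, even for weakly acyclic games and even with unlimited messages between neighbors (Theorem 4.1).

The positive results need neither a potential function nor weak acyclicity. Under the stated assumptions, the last two results show that communication between neighbors does not enlarge the family of networks on which learning scales.

Several earlier results are close. Log-linear learning has a Gibbs distribution for the *potential* of a potential game [1]. Its payoff-based version is analyzed in the limit of vanishing exploration [16]. Kiremitci, Donmez, and Sayin [12] target entropy-regularized welfare using a broadcast bit. Waiting times independent of population size are known for coordination games on rings and close-knit networks [7, 22]. Agents who can exchange messages or inspect the graph can solve optimization problems approximately by computing a partition [3, 9]. Our players see one noisy number per period and never compute a partition. Hutchcroft, Rospuskova, and Tamuz [11] relate efficient local coordination to the same geometric condition, and Theorem 4.1 is in that spirit.

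We also borrow several tools. Content and discontent moods come from [21, 18]. The auxiliary variable argument follows Edwards and Sokal [5], the free energy method follows Holley [10], and the converse uses a standard kernel argument from coarse geometry [20].

Section 2 sets out the model. Section 3 presents three versions of the dynamics. Section 4 proves the converse, section 5 treats the ring example, and section 6 concludes. An appendix lists the facts about entropy and percolation that we use.

## 2. Background.

### 2.1. Games on networks.

There are $n$ players, located at the vertices of an undirected graph $\Gamma$. Let $N[i]$ consist of $i$ and its neighbors, and let $N[B]=\bigcup_{i\in B}N[i]$. Player $i$ has an action set $\mathcal A_i$ with $2\le|\mathcal A_i|\le k$. Its utility $U_i:\mathcal A\to[0,1]$ depends only on the actions in $N[i]$. When degrees are assumed bounded, $\Delta\geq 1$ denotes the bound.

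We use two conditions on how neighbors affect each other.

- Let each player designate two distinct actions $a_i^0,a_i^1$. The game is *sensitive* if $U_i(a^1_C,a^0_{-C})\ne U_i(a^0)$ for every $i$ and every nonempty set $C$ of neighbors of $i$. For a given network, this excludes only finitely many hyperplanes of games. It is the only genericity we need.
- The game is *$\alpha$-reciprocal*, where $\alpha>0$, if for every $i$ and every neighbor $j$ there are two joint actions, differing only in the action of $j$, at which the values of $U_i$ differ by at least $\alpha$. Ties are allowed, as in coloring and coordination games.

A game is *weakly acyclic* if from every joint action some sequence of strictly improving unilateral moves ends at a pure Nash equilibrium.

### 2.2. Objectives.

Extend utilities to mixed profiles $y$ by expectation. The *regret* of player $i$ is $r_i(y)=\max_{a_i}U_i(a_i,y_{-i})-U_i(y)$. Define

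$$W(y)=\frac1n\sum_iU_i(y),\qquad R(y)=\frac1n\sum_ir_i(y).$$

For $\delta\in(0,1)$, we consider three targets for a random profile $y$.

- **(T1) Welfare.** The profile is pure and $\mathbf EW(y)\ge\max W-\delta$.
- **(T2) Pure equilibrium,** in games that have one. The profile is pure, $\mathbf ER(y)\le\delta$, and $\mathbf EW(y)\ge W(x)-\delta$ for every pure Nash equilibrium $x$.
- **(T3) Mixed equilibrium.** $\mathbf ER(y)\le\delta$, and $\mathbf EW(y)\ge W(x)-\delta$ for every Nash equilibrium $x$.

If $\mathbf ER\le\delta$, the expected fraction of players with regret above $\sqrt\delta$ is at most $\sqrt\delta$.

The three targets can be handled together. For an integer $q\ge1$, let $Y_i$ be the set of mixed strategies whose probabilities are multiples of $1/q$. Thus $q=1$ gives the pure actions. Put $Y=\prod_iY_i$ and $M=(q+1)^k\ge|Y_i|$. For $\lambda\in[0,1]$, define the *scores*

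$$s_i(y)=\lambda U_i(y)+(1-\lambda)(1-r_i(y))\in[0,1],\tag{2.1}$$

and let $J=\frac1n\sum_is_i$ and $J^*=\max_YJ$. Note that $s_i$ depends only on $y_{N[i]}$.

**Lemma 2.1.** *For each target there are $q,\lambda$, and $\gamma>0$, depending only on $\delta,k,\Delta$, such that every random $y\in Y$ with $\mathbf EJ(y)\ge J^*-\gamma$ meets the target.*

*Proof.* For (T1), take $q=\lambda=1$ and $\gamma=\delta$. Otherwise take $\lambda=\delta/4$ and $\gamma=\delta^2/8$, with $q=1$ for (T2) and $q=\lceil(\Delta+1)k/\gamma\rceil$ for (T3).

Let $x$ be an equilibrium of the relevant kind. In case (T2) it lies in $Y$. In case (T3), rounding it to $Y$ changes each score by at most $(\Delta+1)k/q\le\gamma$. In both cases $J^*\ge\lambda W(x)+1-\lambda-\gamma$, so

$$\lambda\,\mathbf EW-(1-\lambda)\,\mathbf ER\ge\lambda W(x)-2\gamma .$$

Hence $\mathbf EW\ge W(x)-\delta$ and $\mathbf ER\le(\lambda+2\gamma)/(1-\lambda)\le\delta$. □

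### 2.3. Hyperfinite networks.

A graph on $n$ vertices is *$(\theta,K)$-hyperfinite* if its vertices can be partitioned into blocks of size at most $K$, with at most $\theta n$ edges between different blocks. A class of graphs is *hyperfinite* if for every $\theta>0$ a single $K$ works for all its members [6].

Planar graphs of bounded degree form a hyperfinite class, with $K=O(\Delta^2/\theta^2)$ [15]. So do networks in $\mathbb R^d$ with bounded density and bounded interaction range, as one sees by cutting along a randomly shifted grid. Expanders do not.

### 2.4. Repeated games.

In period $t$, player $i$ chooses $a_i(t)$ and observes $U_i(a(t))+\nu_i(t)$. Conditionally on the past and on $a(t)$, the noise $\nu_i(t)$ has mean zero and variance at most $\sigma^2$. It may be correlated across players. Payoffs are *exact* if $\sigma=0$. A rule is *payoff-based* if each player uses only the time, private randomness, and its own past actions and observations.

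## 3. Payoff-based learning algorithms.

All three algorithms work in the same way. A player with a high score is likely to be content. A content player briefly varies its action, and its neighbors, noticing this in their payoffs, refrain from revising.

### 3.1. Simple veto dynamics for arbitrary networks.

Each player holds a *baseline* action $y_i$, initially arbitrary. The parameters are $\beta>0$ and $m\ge1$. Each phase has four steps.

1. **Assessment:** Play $y_i$ for $m$ periods, and let $\hat s_i$ be the payoff received.
2. **Mood:** Become *discontent* with probability $e^{-\beta\hat s_i}$, and *content* otherwise.
3. **Probe:** Play $a_i^0$ for one period. In the next period, play $a_i^1$ if content and $a_i^0$ if discontent. A discontent player is *vetoed* if these two payoffs differ.
4. **Update:** Toss a fair coin. A player who is discontent, is not vetoed, and tosses heads draws a new baseline uniformly. All others keep their baselines.

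**Theorem 3.1.** *Consider a sensitive game with exact payoffs on any network. Under simple veto dynamics, the law of the joint baseline converges to*

$$\pi(a)\propto\exp\Big(\beta\sum_iU_i(a)\Big).$$

*In particular, $\mathbf E_\pi W\ge\max W-(\log k)/\beta$ for every $n$.*

The network may be complete. The baseline is played in a fraction $m/(m+2)$ of all periods.

We prove a more general statement for later use. Let player $i$ have a state $\omega_i$ in a probability space with measure $\rho_i$, and put $\rho=\prod_i\rho_i$. Let $\varphi_i\in[0,1]$ be a measurable function of $\omega_{N[i]}$, and put $\Phi=\sum_i\varphi_i$.

An *ideal step* is defined as follows. Each $i$ independently joins the content set $C$ with probability $1-e^{-\beta\varphi_i(\omega)}$, and each tosses a fair coin. Let $F$ be the set of players outside $N[C]$ who toss heads. Each $i\in F$ redraws $\omega_i$ from $\rho_i$.

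**Claim 3.1.** *Let $d\pi\propto e^{\beta\Phi}d\rho$.*

(a) *If $\omega\sim\pi$, then, given $C$, the coins, and $\omega_{-F}$, the law of $\omega_F$ is $\prod_{i\in F}\rho_i$.*

(b) *The ideal step preserves $\pi$, and its iterates converge to $\pi$ in total variation.*

(c) *For every probability measure $\mu$, $\ \mathbf E_\pi\Phi\ge\mathbf E_\mu\Phi-\mathrm{KL}(\mu\|\rho)/\beta$.*

*Proof.* The joint density of $(\omega,C)$ is proportional to

$$e^{\beta\Phi}\prod_{j\in C}(1-e^{-\beta\varphi_j})\prod_{j\notin C}e^{-\beta\varphi_j}=\prod_{j\in C}(e^{\beta\varphi_j}-1).$$

The right side depends on $\omega$ only through $\omega_{N[C]}$. Since $F$ is disjoint from $N[C]$, this proves (a), and invariance follows.

From any state, all players redraw with probability at least $(e^{-\beta}/2)^n$. Doeblin's condition therefore gives convergence. Part (c) follows from the variational principle (A1) and $\mathrm{KL}(\pi\|\rho)\ge0$. □

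*Proof of Theorem 3.1.* By sensitivity, a discontent player is vetoed exactly when it has a content neighbor. A phase is therefore an ideal step with $\varphi_i=U_i$ and $\rho_i$ uniform. Apply Claim 3.1, taking for $\mu$ the point mass at a welfare maximizer, for which $\mathrm{KL}(\mu\|\rho)\le n\log k$. □

### 3.2. Seeded veto dynamics for networks of bounded degree.

To estimate its regret, a player must experiment. Fresh experiments would correlate the moods of nearby players, so that Claim 3.1 would no longer apply. We therefore make the schedule of experiments part of the state.

Each player holds a baseline $y_i\in Y_i$ and a *seed* $z_i\in[0,1]^m$. Put $\epsilon=m^{-1/3}$. Steps 2 and 3 are unchanged. A player who redraws in step 4 draws both $y_i$ and $z_i$ uniformly. Step 1 is replaced by the following.

1′. **Assessment:** Let $p_i(a)=(1-\epsilon)y_i(a)+\epsilon/|\mathcal A_i|$. In the $t$th of $m$ periods, play the $z_i(t)$-quantile of $p_i$, for a fixed ordering of the actions. For each $a\in\mathcal A_i$, compute

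$$\hat V_i(a)=\frac1m\sum_{t=1}^m\frac{I\{a_i(t)=a\}}{p_i(a)}\big(U_i(a(t))+\nu_i(t)\big),$$

truncated to $[0,1]$. Obtain $\hat s_i$ from (2.1) by using $\hat V_i(a)$ in place of $U_i(a,y_{-i})$.

**Theorem 3.2.** *Fix $k,\Delta,q,\lambda$, $\gamma\in(0,1)$, and $\beta\ge2(\log M)/\gamma$. For all sufficiently large $m$, depending only on these constants, seeded veto dynamics satisfy*

$$\lim_{t\to\infty}\mathbf EJ(y^t)\ge J^*-\gamma$$

*in every sensitive game with exact payoffs and degrees at most $\Delta$. Here $y^t$ is the joint baseline after $t$ phases.*

By Lemma 2.1, each target is thus met in the long run with parameters independent of $n$.

**Claim 3.2.** *Fix $y\in Y$, and let the seeds be independent and uniform. Then, with or without noise,*

$$\mathbf E|\hat s_i-s_i(y)|\le\eta_m:=2k\Big(\Delta+\sqrt{k(1+\sigma^2)}\Big)m^{-1/3}.$$

*Proof.* Each summand in $\hat V_i(a)$ has conditional mean $U_i(a,p_{-i})$, which is within $\Delta\epsilon$ of $U_i(a,y_{-i})$. Its conditional variance is at most $k(1+\sigma^2)/\epsilon$. The average therefore has standard deviation at most $\sqrt{k(1+\sigma^2)}\,m^{-1/3}$. Truncation does not increase the error. Finally, there are at most $k$ actions, and the score is 2-Lipschitz in the payoff vector for the maximum norm. □

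The dynamics favor seeds that make scores look too high. The proof shows that this selection effect is small.

*Proof of Theorem 3.2.* With exact payoffs, $\hat s_i$ is a function of $(y,z)_{N[i]}$. So a phase is an ideal step with $\omega_i=(y_i,z_i)$ and $\varphi_i=\hat s_i$, and the law of the state converges to the corresponding $\pi$.

Define $X_i(z)=\max_y|\hat s_i(y,z)-s_i(y)|\in[0,1]$. The maximum ranges over at most $M^{\Delta+1}$ local profiles, so $\mathbf E_\rho X_i\le\eta:=M^{\Delta+1}\eta_m$. Apply Claim 3.1(c) with $y$ fixed at a maximizer of $J$ and with uniform seeds. This gives

$$\mathbf E_\pi J\ge J^*-\eta-\frac{\log M}{\beta}-\frac1n\mathbf E_\pi\sum_iX_i.\tag{3.1}$$

Color the players with $\chi=\Delta^2+1$ colors so that players of the same color have disjoint sets $N[i]$. Under $\rho$, the $X_i$ of one color are independent. For $b>0$, convexity gives $\mathbf E_\rho e^{\chi bX_i}\le1+\eta e^{\chi b}$. Hölder's inequality across the colors then gives

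$$\log\mathbf E_\rho e^{b\sum_iX_i}\le n\eta e^{\chi b}.$$

Since $d\pi/d\rho\le e^{\beta n}$, Jensen's inequality yields

$$\frac1n\mathbf E_\pi\sum_iX_i\le\frac1{nb}\log\mathbf E_\pi e^{b\sum_iX_i}\le\frac{\beta+\eta e^{\chi b}}{b}.$$

Take $b=4(\beta+1)/\gamma$, and take $m$ so large that $\eta\le\min\{\gamma/4,e^{-\chi b}\}$. The three losses in (3.1) are then at most $\gamma/4$, $\gamma/2$, and $\gamma/4$. □

### 3.3. Sample veto dynamics for hyperfinite networks with noisy utility measurements.

We now allow noise and bound the time. Sample veto dynamics use step 1′ with a fresh seed in every phase. Steps 2 and 4 are as in subsection 3.1, with baselines in $Y_i$. The probe is replaced by the following.

3′. **Probe:** Perform $m_1$ rounds. In each round, draw an action uniformly and play it for $m_2$ periods. Then draw again if content, keep the action if discontent, and play for $m_2$ more periods. A discontent player is *vetoed* if, in some round, its average observations in the two halves differ by more than $\alpha/2$.

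Only the baseline is carried from one phase to the next.

**Theorem 3.3.** *Fix $k,\Delta,\alpha,\sigma,q,\lambda,K$ and $\gamma\in(0,1)$, and put $\beta=(5/\gamma)\log(5M/\gamma)$. There are $m_0,m_1,m_2$, and $T=\exp(O(\beta K\Delta^2))$, depending only on these constants, with the following property. For every $m\ge m_0$, every $\theta\ge0$, every $\alpha$-reciprocal game on a $(\theta,K)$-hyperfinite network with degrees at most $\Delta$, and every initial baseline, sample veto dynamics satisfy*

$$\mathbf EJ(y^t)\ge J^*-\gamma-4\theta\qquad\text{for all }t\ge T.$$

By increasing $m$, the probes can be made an arbitrarily small fraction of all periods, and play in the other periods arbitrarily close to the baseline.

The proof tracks the *free energy* of a law $\mu$ on $Y$,

$$f(\mu)=\beta\,\mathbf E_\mu J+H(\mu)/n,$$

where $H$ is entropy. We show that an ideal step never lowers $f$, and that it raises $f$ by a fixed amount unless $\mu$ is nearly optimal. Noise costs less than half this amount.

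Let $P$ be the ideal step with $\varphi_i=s_i$ and $\rho_i$ uniform on $Y_i$. Apply it to $y\sim\mu$, and let $Z$ consist of $C$, the coins, and $y_{-F}$. Write $\mu_i^Z$ for the conditional law of $y_i$ given $Z$, and define

$$D_i=\mathbf E\big[I\{i\in F\}\,\mathrm{KL}(\mu_i^Z\|\rho_i)\big],\qquad D(\mu)=\frac1n\sum_iD_i.$$

**Claim 3.3.** $f(\mu P)\ge f(\mu)+D(\mu)$.

*Proof.* Up to an additive constant, $nf(\mu)=-\mathrm{KL}(\mu\|\pi)$. Let $\zeta_\mu$ and $\zeta_\pi$ be the laws of $Z$ when $y\sim\mu$ and $y\sim\pi$. Moods and coins are generated from $y$ by the same kernel in both cases. The chain rule and Claim 3.1(a) therefore give

$$\mathrm{KL}(\mu\|\pi)=\mathrm{KL}(\zeta_\mu\|\zeta_\pi)+\mathbf E\,\mathrm{KL}\Big(\mathrm{law}(y_F\mid Z)\,\Big\|\prod_{i\in F}\rho_i\Big).$$

By subadditivity of entropy, the last term is at least $\sum_iD_i$. The next state is generated from $Z$ by a fixed kernel, and $\pi P=\pi$. So data processing gives $\mathrm{KL}(\mu P\|\pi)\le\mathrm{KL}(\zeta_\mu\|\zeta_\pi)$. □

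Put $\tau=\gamma/5$, so that $Me^{-\beta\tau}=\tau$. Also put $L=K(\Delta^2+1)$ and $\Lambda=2K(2Me^\beta)^L$.

**Claim 3.4.** *For every law $\mu$ on $Y$,*

$$J^*-\mathbf E_\mu J\le2\tau+4\theta+\Lambda\sqrt{D(\mu)}.$$

*Proof.* Fix a maximizer $y^*$ of $J$ and a partition as in subsection 2.3. Consider one block $B$. Let $\bar B=N[N[B]]$, so that $|\bar B|\le L$, and let $\bar\mu$ be the law of $y_{\bar B}$. For $i\in B$, the functions

$$S_i=\sum_{j\in N[i]}s_j,\qquad S_B=\sum_{j\in N[B]}s_j$$

depend only on $y_{\bar B}$.

*Changing one coordinate.* Fix $i\in B$. Let $E$ be the event that all of $N[i]$ is discontent, $i$ tosses heads, and all other players of $\bar B$ toss tails. For a configuration $u$ on $\bar B$,

$$\mathbf{Pr}[E,\ y_{\bar B}=u]=2^{-|\bar B|}\,\bar\mu(u)\,e^{-\beta S_i(u)}.$$

The event $E$ is determined by $Z$. On $E$ we have $F\cap\bar B=\{i\}$, so $Z$ also determines $y_{\bar B\setminus i}$. The same probability thus equals

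$$\mathbf E\big[I\{E,\ y_{\bar B\setminus i}=u_{-i}\}\,\mu_i^Z(u_i)\big].$$

If $u$ and $v$ differ only at $i$, their two probabilities consequently differ by at most

$$\mathbf E\big[I\{i\in F\}\,\|\mu_i^Z-\rho_i\|_1\big]\le\sqrt{2D_i},$$

by the inequalities of Pinsker and Jensen. Since $S_B-S_i$ is nonnegative and does not depend on $y_i$, we obtain

$$\big|\bar\mu(u)e^{-\beta S_B(u)}-\bar\mu(v)e^{-\beta S_B(v)}\big|\le2^L\sqrt{2D_i}.\tag{3.2}$$

*Changing the block.* Let $u^*$ agree with $y^*$ on $B$ and with $u$ elsewhere, and put $g(u)=S_B(u^*)-S_B(u)$. Apply (3.2) one coordinate at a time, and use $S_B\le L$. This gives

$$\bar\mu(u)\le\bar\mu(u^*)e^{-\beta g(u)}+(2e^\beta)^L\sum_{i\in B}\sqrt{2D_i}.$$

Sum over those $u$ with $g(u)>\tau|B|$. There are at most $M^L$ of them, and at most $M^{|B|}$ share the same $u^*$. Since $(Me^{-\beta\tau})^{|B|}\le\tau$,

$$\mathbf{Pr}\big[g(y_{\bar B})>\tau|B|\big]\le\tau+(2Me^\beta)^L\sum_{i\in B}\sqrt{2D_i}.\tag{3.3}$$

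*Adding the blocks.* Let $e(B)$ be the number of edges leaving $B$. If $N[j]\subseteq B$, then $s_j(u^*)=s_j(y^*)$. Every other $j\in N[B]$ is an endpoint of an edge leaving $B$, and there are at most $2e(B)$ such players. Hence

$$\sum_{j\in B}\big(s_j(y^*)-s_j(y)\big)\le\min\big\{|B|,\ g(y_{\bar B})+2e(B)\big\}.$$

By (3.3), the expectation of the left side is at most

$$2\tau|B|+2e(B)+\Lambda\sum_{i\in B}\sqrt{D_i}.$$

Sum over the blocks, using $\sum_Be(B)\le2\theta n$ and $\sum_i\sqrt{D_i}\le n\sqrt{D(\mu)}$. □

**Claim 3.5.** *For every $c>0$ there are $m_0,m_1,m_2$, depending only on $c$ and the constants of the theorem, with the following property. If $m\ge m_0$, the laws $\mu_t$ of $y^t$ satisfy $f(\mu_{t+1})\ge f(\mu_tP)-c/2$ for all $t$.*

*Proof.* Condition on the moods, and consider a discontent player $i$. By Chebyshev's inequality, except with probability $8m_1\sigma^2/(m_2\alpha^2)$, noise changes each of its $m_1$ comparisons by less than $\alpha/2$.

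If $i$ has no content neighbor, its true payoffs in the two halves of every round agree. Suppose instead that it has a content neighbor $j$. In each round, with probability at least $k^{-2\Delta-1}$, the two halves realize on $N[i]$ the pair of joint actions given by reciprocity. So, except with probability

$$\eta'=(1-k^{-2\Delta-1})^{m_1}+\frac{8m_1\sigma^2}{m_2\alpha^2},$$

player $i$ is vetoed exactly when it has a content neighbor.

Couple the phase with an ideal step from $y^t$, using the same uniform variables for the moods, the same coins, and the same new baselines. By Claim 3.2, each mood differs with probability at most $\beta\eta_m$. The two outcomes therefore differ at a given player with probability at most

$$\eta=(\Delta+1)\beta\eta_m+\eta'.$$

Their expected values of $J$ differ by at most $(\Delta+1)\eta$. If $\eta\le1/2$, then by (A3) their entropies differ by at most $n(h(\eta)+\eta\log M)$. Choosing $m_1$, then $m_2$ and $m_0$, makes $\eta$ as small as required. □

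*Proof of Theorem 3.3.* Apply Claim 3.5 with $c=(\tau/\Lambda)^2$. Write $f_t=f(\mu_t)$ and $f^*=\beta(J^*-3\tau-4\theta)$. By Claims 3.3 and 3.5,

$$f_{t+1}\ge f_t+D(\mu_t)-c/2.$$

If $f_t<f^*$, then $J^*-\mathbf EJ(y^t)>3\tau+4\theta$, because entropy is nonnegative. Claim 3.4 then gives $D(\mu_t)>c$, so $f_{t+1}\ge f_t+c/2$. If $f_t\ge f^*$, then $f_{t+1}\ge f^*-c/2$.

Since $f_0\ge0$ and $f^*\le\beta$, it follows that $f_t\ge f^*-c/2$ for all $t\ge T:=\lceil2\beta/c\rceil$. For such $t$,

$$\mathbf EJ(y^t)\ge\frac{f_t-\log M}{\beta}\ge J^*-3\tau-4\theta-\frac{c/2+\log M}{\beta}\ge J^*-5\tau-4\theta .$$

The bound on $T$ follows from the definition of $\Lambda$ and from $\beta\ge\log(M/\tau)$. □

## 4. Networks on which learning cannot scale.

### 4.1. Conflict game setup.

Let $\Gamma$ have degrees at most $\Delta$, and orient its edges arbitrarily. In the *conflict game*, a player chooses one of $Q\ge2$ labels and one bit for each incident edge. An edge is *in conflict* if its endpoints have different labels. Such an edge is lost by its head if the two bits agree, and by its tail otherwise. Utilities are

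$$U_i=1-\frac{\text{number of edges lost by }i}{\Delta}.$$

The game is $(1/\Delta)$-reciprocal. With any label, a player can earn 1 by choosing suitable bits. So at every pure profile,

$$R=1-W=\frac{\text{number of edges in conflict}}{\Delta n}.\tag{4.1}$$

The game is also weakly acyclic. In each component, fix a label that some player holds. Suppose $j$ holds it and a neighbor $i$ does not. If $j$ is losing their edge, let $j$ flip its bit on that edge. Now $i$ is losing, and it gains strictly by adopting the label together with winning bits. Repeating this removes all conflicts.

### 4.2. Necessity of hyperfiniteness.

In a *local algorithm*, players know $\Gamma$ and their own utility functions, share random bits, and send one arbitrary message to each neighbor in each period. Payoff-based rules with exact payoffs are a special case.

Take the labels $\ell_i\in\{\pm1\}$. For $\xi\in\{\pm1\}^n$, let $G_\xi$ be the conflict game with labels renamed so that $\{i,j\}$ is in conflict when $\xi_i\ell_i\ne\xi_j\ell_j$.

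**Theorem 4.1.** *Let $\Gamma$ have degrees at most $\Delta$, and let $\delta\in(0,1)$. Suppose that, in every game $G_\xi$, a local algorithm outputs after $T$ periods a pure profile with $\mathbf ER\le\delta$, or equivalently $\mathbf EW\ge1-\delta$. Then $\Gamma$ is $(4\Delta\sqrt\delta,K)$-hyperfinite, where $K$ depends only on $\Delta,T,\delta$.*

*Proof.* Draw $\xi$ uniformly, let $\ell_i$ be the labels that are output, and define

$$\Sigma_{ij}=\mathbf E[\xi_i\ell_i\,\xi_j\ell_j].$$

This matrix is positive semidefinite with unit diagonal.

The output $\ell_i$ depends on $\xi$ only through the products along edges inside the ball of radius $T+1$ about $i$. Suppose $i$ and $j$ are at distance greater than $2T+2$. Reversing $\xi$ on the ball about $i$ changes $\xi_i$, but not $\ell_i$, $\ell_j$, or $\xi_j$. Hence $\Sigma_{ij}=0$. Bounding row sums, we see that the spectrum of $\Sigma$ lies in an interval $[0,b]$ with $b=b(\Delta,T)$.

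Let $v_i$ be the $i$th column of $\Sigma^{1/2}$. It is a unit vector, and for each edge $\|v_i-v_j\|^2$ is four times the probability of conflict. By (4.1) and the Cauchy–Schwarz inequality,

$$\sum_{\text{edges}}\|v_i-v_j\|\le\sqrt{(\Delta n/2)(4\delta\Delta n)}=\Delta n\sqrt{2\delta}.$$

Choose a polynomial $p$ within $\sqrt\delta/4$ of the square root function on $[0,b]$. Let $w_i$ be the $i$th column of $p(\Sigma)$, normalized to unit length. Then $\|w_i-v_i\|\le\sqrt\delta/2$, and $w_i$ is supported within distance $d=(2T+2)\deg p$ of $i$. The probability vectors $\kappa_i(x)=w_i(x)^2$ satisfy

$$\|\kappa_i-\kappa_j\|_1\le2\|w_i-w_j\|\le2\|v_i-v_j\|+2\sqrt\delta .$$

We now round as in [13]. Draw a sequence of independent uniform pairs $(x,u)$, with $x$ a vertex and $u\in[0,1]$. Assign $i$ to the vertex of the first pair with $u<\kappa_i(x)$. Two players are assigned differently with probability at most $\|\kappa_i-\kappa_j\|_1$. The expected number of edges cut is therefore at most

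$$(2\sqrt2+1)\Delta n\sqrt\delta\le4\Delta n\sqrt\delta.$$

Each block lies in a ball of radius $d$, so its size is bounded in terms of $\Delta,T,\delta$. Some outcome gives the required partition. □

**Corollary 4.2.** *Let $\mathcal C$ be a class of networks with degrees at most $\Delta$. Fix $k\ge2^{\Delta+1}$, $0<\alpha\le1/\Delta$, $\sigma\ge0$, and one of the targets* (T1)–(T3). *For the $\alpha$-reciprocal games on networks in $\mathcal C$, the following are equivalent.*

(a) *$\mathcal C$ is hyperfinite.*

(b) *For every $\delta$, there are one payoff-based rule and one time $T$ such that, in all these games and under noise, the baselines meet the target at all times after $T$.*

(c) *For every $\delta$, there is a time $T$ such that, on each network in $\mathcal C$, some local algorithm meets the target after $T$ periods in all these games.*

*Proof.* Assume (a). Take $\gamma$ from Lemma 2.1, and apply Theorem 3.3 with $\gamma/2$ in place of $\gamma$ and with $\theta=\gamma/8$. This gives (b). Taking zero noise shows that (b) implies (c).

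Assume (c). Each $G_\xi$ has a pure equilibrium with $W=1$. So, for each target, sampling actions from the output gives a pure profile with $\mathbf EW\ge1-\delta$. Theorem 4.1, applied for every $\delta$, gives (a). □

### 4.3. Comment on reciprocity.

Weak acyclicity cannot replace reciprocity. Place $N$ players on a path, with actions $\ell_i\in\{\pm1\}$. Player 1 earns 1 if $\ell_1=\xi_1$, and player $i>1$ earns 1 if $\xi_i\ell_i=\xi_{i-1}\ell_{i-1}$. Otherwise they earn 0. Attach two followers to each $i$. Both earn 1 if $\ell_i=\xi_i$, and otherwise they play matching pennies with payoffs 0 and 1.

These networks form a hyperfinite class. The games are weakly acyclic, since the path players can correct their actions in order.

Under any payoff-based rule, however, the first $T$ observations of a path player $i>T+1$ are unchanged when $\xi$ is replaced by $-\xi$. For uniform $\xi$, such a player has $\ell_i\ne\xi_i$ with probability $1/2$. Thus, for fixed $T$ and $N\to\infty$, any pure output has $\mathbf ER\ge1/6-o(1)$ and $\mathbf EW\le5/6+o(1)$, while the optimum is 1.

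## 5. Illustrative example: conflict on a ring.

Consider the conflict game on a ring, with $\Delta=2$. Theorem 3.3 applies, so sample veto dynamics reach any prescribed average regret in a time independent of $n$.

We compare them with the simple experimentation dynamics of [17]. In each period, a player *draws* a uniform action with probability $\epsilon$ and otherwise plays its baseline. A new action is adopted if its payoff exceeds the stored baseline utility. The stored utility is reset to the current payoff whenever the player adopts an action or plays its baseline. For fixed $n$, the long-run probability of equilibrium tends to one as $\epsilon\to0$ [17, Theorem 3.2]. The opposite order of limits gives a different result.

**Proposition 5.1.** *There is a number of labels $Q$ with the following property. For every $\epsilon\in(0,1/2]$ and all sufficiently large $n$, the baselines of simple experimentation dynamics on the ring satisfy $\liminf_{t\to\infty}\mathbf ER\ge1/4$ from every initial state.*

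*Proof. Conflicts spread.* Put $w=\lceil1/\epsilon\rceil$. A *window* consists of $b$ slots, and a slot consists of 12 stretches of $2w$ periods. Call the edge $e=\{i,i+1\}$ *good* in a window if the draws of players $i-1,\dots,i+2$ satisfy two conditions.

1. The labels they draw differ from one another and from their four baseline labels at the start of the window.
2. In some slot they make exactly one draw per stretch, never in its first period. Player $i$ makes draws 1–4 and 9–12, and player $i+1$ makes draws 5–8. Each group of four draws runs through all four pairs of bits.

A given slot satisfies condition 2 with probability at least $(w\epsilon/4)^{12}(1-\epsilon)^{96w}$. This is bounded below by a positive absolute constant. Condition 1 fails with probability $O(b^2/Q)$. Choosing $b$ and then $Q$ makes the conditional probability of being good, given the past, as close to 1 as we wish, uniformly in $\epsilon$.

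Suppose $e$ is good and starts the window in conflict. By condition 1, it stays in conflict. In the slot of condition 2, each draw follows a period without draws, so the stored utility of the drawing player is correct. After its group of four draws, that player therefore earns 1, and the other endpoint is losing $e$.

It follows that $i+1$ adopts a new action in the second group and $i$ does so in the third. By condition 1, the edge $e$ and both adjacent edges end the window in conflict.

*Comparison with percolation.* Given the past, the goodness of an edge is determined by the draws of four consecutive players. Apply (A4) window by window. We obtain independent *open* edge–window pairs, with the density $p$ of (A5), such that every open pair is good.

Fix an edge $e$ and a late time $t$, and align the windows to end at $t$. Let $A_0=\{e\}$. Let $A_{s+1}$ be the set of edges that are equal or adjacent to a member of $A_s$ and are open in the $(s+1)$st window counted backward. If some member of $A_s$ is in conflict $s$ windows before $t$, then $e$ is in conflict at $t$.

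The set $A_s$ is independent of the history before these $s$ windows. By (A5), for every $N$ there is an $s$ such that $\mathbf{Pr}[|A_s|\ge N]\ge0.8$ on all sufficiently large rings.

*Conflicts start.* From any state, the following two periods put $\{i,i+1\}$ in conflict, provided players $i-1,i,i+1$ make no other draws. First, $i-1$ draws an action that makes $i$ lose, so the stored utility of $i$ falls below 1. Then $i$ draws winning bits and a label different from its own and from that of $i+1$. It earns 1 and adopts this action.

Each step has conditional probability bounded below in terms of $\epsilon$ and $Q$, and disjoint triples of players draw independently. So, for $N$ large, any given set of $N$ edges contains a conflict at any given late time with probability at least $0.8$.

Hence $e$ is in conflict at time $t$ with probability at least $0.64$. By (4.1), $\mathbf ER\ge0.32$. □

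## 6. Concluding remarks.

For exact, generic payoffs, veto dynamics achieve nearly optimal long-run welfare with parameters that do not depend on the number of players. For reciprocal games of bounded degree, they also tolerate noise and need a time independent of that number on every hyperfinite class. No local algorithm has such a time bound for all reciprocal games on any other class.

The guarantees are averages over players, the phases are synchronized, and the constants are large. On planar networks our time bound is exponential in a power of $1/\delta$. We have not settled whether fixed parameters can give a long-run guarantee under noise on networks that are not hyperfinite. There, errors in the probe destroy the exact Gibbs formula, and Claim 3.4 no longer gives arbitrarily small losses.

## Appendix. Background on entropy and percolation.

Logarithms are natural, $\mathrm{KL}$ is relative entropy, and $h$ is binary entropy. For (A1)–(A3), see [2].

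**(A1)** For bounded $\Phi$, the measure $d\pi\propto e^{\beta\Phi}d\rho$ maximizes $\beta\mathbf E_\mu\Phi-\mathrm{KL}(\mu\|\rho)$. Indeed, this expression equals a constant minus $\mathrm{KL}(\mu\|\pi)$.

**(A2)** Relative entropy obeys the chain rule and does not increase when the same kernel is applied to both arguments. Pinsker's inequality states that $\|\mu-\rho\|_1^2\le2\,\mathrm{KL}(\mu\|\rho)$.

**(A3)** Let $y,y'$ be random vectors with $n$ coordinates, each taking at most $M$ values. If $\mathbf{Pr}[y_i\ne y_i']\le\eta\le1/2$ for all $i$, then

$$|H(y)-H(y')|\le n\big(h(\eta)+\eta\log M\big).$$

This follows from $H(y)-H(y')\le\sum_iH(y_i\mid y_i')$ and Fano's inequality.

**(A4)** For every $d$ and $p<1$ there is a $p'<1$ with the following property [14]. If a family of events has a dependency graph of degree at most $d$, and each event has probability at least $p'$, then the family stochastically dominates independent events of probability $p$.

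**(A5)** Declare the points of $\mathbb Z\times\mathbb N$ open independently with probability $p$. Let $A_0=\{0\}$, and let $A_{s+1}$ consist of the $x$ within distance 1 of $A_s$ for which $(x,s+1)$ is open. For some $p<1$, with probability at least $0.9$ the sets $A_s$ are all nonempty [4]. On that event $|A_s|\to\infty$ almost surely, because a set of size at most $N$ dies in one step with probability at least $(1-p)^{3N}$.
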